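\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\renewcommand{\thesection}{\Roman{section}}
\def\Tr{\mathrm{Tr}}
\def\Re{\mathrm{Re}}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\bD{\mathbf{D}}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\cI{\mathcal{I}}
\def\fH{\mathfrak{H}}
\def\fF{\mathfrak{F}}
\def\fG{\mathfrak{G}}
\def\fK{\mathfrak{K}}
\def\ox{\otimes}
\def\wh{\widehat}

\title{\bf A Girsanov--F\"ollmer Formula for Thermal Quantum Noise and Robust Performance of Finite-level Systems under Relative Entropy Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classical robust control under relative entropy uncertainty rests on the Girsanov--F\"ollmer formula, by which the relative entropy of a perturbed Wiener measure is the energy of an adapted drift. We prove this formula, as an equality, for bosonic white noise at nonzero temperature. It holds for every system-field state of finite relative entropy, with the energy measured by a Kubo--Mori form of the actual state. Three applications are given to finite-level systems driven by such noise. First, a finite-dimensional Hamilton--Jacobi inequality is necessary and sufficient for an observable to be a storage function with relative entropy as the supply. This bounds the worst-case average cost over a relative entropy ball by the value of a convex program over density matrices. Second, if the invariant state of the system is unique and nonsingular, that value is the exact worst-case cost against environments which may feed the outgoing field back and are charged the relative entropy of each incoming field segment. Third, under the same assumption, the growth rate of James's time-ordered risk-sensitive criterion guarantees robustness once it is averaged over complex values of the risk parameter. At a real value it can underestimate even the nominal mean cost by an arbitrarily large factor.
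\end{abstract}

\section{INTRODUCTION}

An open quantum system driven by bosonic fields is commonly modelled by a quantum stochastic differential equation (QSDE) \cite{HL_1985,HP_1984}. The model assumes that the incoming field is white, Gaussian and uncorrelated with the system. Robust performance analysis asks how much a cost can increase when these assumptions fail by a limited amount, which can be measured by relative entropy.

For classical diffusions this question has a well-developed answer \cite{DJP_2000,PJD_2000}. Its starting point is the Girsanov--F\"ollmer formula \cite{F_1986,L_2013,L_2011}. Under a law of finite entropy relative to the Wiener measure, the noise acquires an adapted drift $u$, and the relative entropy equals $\frac12\mathbf E\int|u|^2\rd t$. A constraint on a path measure thus becomes a constraint on the energy of a disturbance. The worst case can then be studied by dissipation inequalities on the state space, and its value is expressed through a risk-sensitive criterion.

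The quantum theory has two risk-sensitive criteria. The time-ordered criterion of James \cite{J_2004,J_2005} has a Markov structure suitable for dynamic programming. The robustness inequality given for it in \cite{J_2004} concerns measurement feedback and uses a classical relative entropy. The other criterion is the exponential moment of the integrated cost. Building on the work of Yamamoto and Bouten \cite{YB_2009}, Vladimirov, Petersen and James \cite{VPJ_2018} used it to bound the worst-case cost over a quantum relative entropy ball, and pointed out that their bound need not be attained. For linear systems, they later studied algebraic links between the two criteria \cite{VPJ_2019} and computed the growth rate of the second one in Gaussian states \cite{VPJ_2021}. The exact worst case for a single observable is given by the Gibbs variational principle; see Rey-Bellet \cite{R_2026} for a recent finite-dimensional treatment which includes R\'enyi divergences. For a dynamical system, this principle involves an operator exponential on the entire history of the field and provides no recursion in time. To our knowledge, a quantum version of the identity between entropy and energy has not been available.

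We prove this identity for thermal fields (Theorem~\ref{th:main}). The actual state may be non-Gaussian, entangled across time and entangled with a system on any separable Hilbert space. The only assumption on it is that its relative entropy is finite. For finite-level systems, we then characterise the dissipation inequalities which hold for all such states (Theorem~\ref{th:diss}). Assuming a unique and nonsingular invariant state, we solve the worst-case problem for environments with feedback (Theorem~\ref{th:exact}) and obtain a robustness guarantee from the time-ordered criterion with complex risk parameters (Theorem~\ref{th:James}). The corresponding guarantee with a real parameter is false (Theorem~\ref{th:fail}).

Nonzero temperature is needed for the question to be meaningful. The vacuum state used in \cite{VPJ_2018} is pure, so finite relative entropy forces the field to be exactly in the vacuum, and only the initial system state remains uncertain.

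Several ingredients come from other work. The energy form below is, up to constant factors, the one used by Carlen and Maas \cite{CM_2017} for their transport metric, and we define it by a variational expression of Pusz--Woronowicz type \cite{PW_1978}. Obtaining a drift from the Riesz representation theorem follows the classical approach in \cite{L_2011}. Replacing the whole past by the current system state resembles the Markov entropy decomposition \cite{PH_2011}. The complex interpolation in Theorem~\ref{th:James} adapts the method of Sutter, Berta and Tomamichel \cite{SBT_2017}.

Section~\ref{sec:fields} describes the fields and the energy of adapted processes. Section~\ref{sec:main} proves the entropy formula. Sections~\ref{sec:diss} and \ref{sec:exact} treat dissipation inequalities and worst-case costs. Section~\ref{sec:James} deals with the time-ordered criterion, and Section~\ref{sec:conc} concludes.

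\section{THERMAL FIELDS AND THE ENERGY OF ADAPTED PROCESSES}
\label{sec:fields}

Let $A_1,\ldots,A_m$ be the annihilation processes of bosonic fields in a thermal state $\sigma$ with mean photon numbers $N_j>0$, and put $\beta_j:=\ln(1+1/N_j)$. They are realised as $A_j=\sqrt{N_j+1}\,B_j+\sqrt{N_j}\,B_{m+j}^\dagger$ on the Fock space of $2m$ vacuum fields $B_j$. The nonzero Ito products are
$$
\rd A_j\rd A_j^\dagger=(N_j+1)\rd t,\qquad \rd A_j^\dagger\rd A_j=N_j\rd t .
$$
The Weyl operators $W(f):=\exp\sum_j\int(f_j\rd A_j^\dagger-\overline{f_j}\rd A_j)$ satisfy $\sigma(W(f))=\exp(-\sum_j(N_j+\frac12)\|f_j\|^2)$. Let $\fH_0$ be the separable Hilbert space of the system. We denote by $\cM_t$ the von Neumann algebra generated by $\cM_0:=\mathcal B(\fH_0)$ and the $W(f)$ with $f$ supported in $[0,t]$.

All states are normal, and a density operator $\rho$ is identified with the state $\rho(B):=\Tr(\rho B)$. We use Araki's relative entropy $\bD(\cdot\|\cdot)$, which extends $\Tr(\rho(\ln\rho-\ln\chi))$ to general algebras, and its following standard properties \cite{A_1977,OP_1993}. It is jointly convex, lower semicontinuous and monotone under channels. It satisfies Pinsker's inequality and converges along increasing sequences of subalgebras which generate the algebra. If a state $\eta$ on a tensor product has the first marginal $\eta'$, then
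\begin{equation}
\label{chain}
\bD(\eta\|\tau\ox\sigma)=\bD(\eta\|\eta'\ox\sigma)+\bD(\eta'\|\tau).
\end{equation}
Finally, let injective density operators satisfy $c^{-1}\chi\le\psi\le c\chi$. Then the difference of forms $\ln\psi-\ln\chi$ is a bounded operator of norm at most $\ln c$, and
\begin{equation}
\label{pert}
\bD(\eta\|\chi)=\bD(\eta\|\psi)+\eta(\ln\psi-\ln\chi).
\end{equation}

For a state $\omega$ on $\cM_T$ whose restriction to $\cM_0$ is $\rho_0$, we write
$$
\wh\omega:=\rho_0\ox\sigma,\qquad \bD(\omega):=\bD(\omega\|\wh\omega).
$$
By (\ref{chain}), a different nominal initial state $\wh\rho$ only adds the term $\bD(\rho_0\|\wh\rho)$.

\emph{The energy form.} For a state $\eta$ on a von Neumann algebra $\cM$ and $X\in\cM^m$, define
\begin{equation}
\label{Q}
Q_\eta(X):=\sum_{j=1}^m\int_0^\infty
\inf_{\substack{F,G\in\cM\\ F+G=X_j}}
\big(N_j\eta(F^\dagger F)+r(N_j+1)\eta(GG^\dagger)\big)\,w(r)\rd r,
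\end{equation}
where $w(r):=\frac1\pi\int_0^1r^{s-2}\sin(\pi s)\rd s$. This weight satisfies $\int_0^\infty\frac{rab}{a+rb}w(r)\rd r=\int_0^1a^sb^{1-s}\rd s$. For a density operator $\rho$, entrywise minimization in its eigenbasis therefore gives the Kubo--Mori type expression
\begin{equation}
\label{Qtr}
Q_\rho(X)=\sum_{j=1}^m\int_0^1N_j^s(N_j+1)^{1-s}\,\Tr(\rho^sX_j^\dagger\rho^{1-s}X_j)\,\rd s .
\end{equation}
By (\ref{Q}), $Q_\eta$ is a nonnegative Hermitian quadratic form which is concave in $\eta$. We write $Q_\eta(\cdot,\cdot)$ for its polarization. The value $Q_\eta(X)$ does not increase when $\eta$ is extended to a larger algebra. By Kaplansky's density theorem, it converges along increasing sequences of subalgebras which generate $\cM$. The choice $G=X_j/(1+r)$ yields
\begin{equation}
\label{Qup}
Q_\eta(X)\le\sum_j(N_j+1)\,\eta(X_j^\dagger X_j+X_jX_j^\dagger).
\end{equation}

\emph{Dyadic modes.} At level $n$, put $h:=2^{-n}T$ and $t_k:=kh$. The normalised increments $h^{-1/2}(A_j(t_{k+1})-A_j(t_k))$ are copies of the annihilation operators $a_1,\ldots,a_m$ on the $m$-mode oscillator space $\fG$. Their nominal state is the density operator $g\propto\exp(-\sum_j\beta_ja_j^\dagger a_j)$. The system and the increments up to time $t_k$ generate an algebra $\cM^n_k\cong\mathcal B(\fH_0\ox\fG^{\ox k})$. The state $\sigma$ is a product of its restrictions to these modes and to the modes orthogonal to them. The restrictions of $\omega$ and $\wh\omega$ to $\cM^n_k$ are density operators $\omega_k$ and $\wh\omega_k=\rho_0\ox g^{\ox k}$, and (\ref{chain}) gives
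\begin{equation}
\label{Dk}
\sum_{k<2^n}D_k\le\bD(\omega),\qquad D_k:=\bD(\omega_{k+1}\|\omega_k\ox g).
\end{equation}

A process $X$ is called \emph{simple} if, at some level $n$, it takes a constant value in $(\cM^n_k)^m$ on each interval $[t_k,t_{k+1})$. When $\bD(\omega)<\infty$, the increments have finite second moments (see (\ref{tail}) below), and we can define
$$
\ell(X):=\omega\Big(\sum_j\int_0^TX_j(t)\,\rd A_j(t)\Big),\qquad
\|X\|_\omega^2:=\int_0^TQ_{\omega|\cM_t}(X(t))\,\rd t .
$$
Let $\mathcal H_\omega$ be the Hilbert space obtained from the simple processes by factoring out the null space of $\|\cdot\|_\omega$ and completing. Its classical counterpart is the space of square integrable adapted processes, where the drift is characterised by $\mathbf E\int X\rd W=\mathbf E\int uX\rd t$.

\section{RELATIVE ENTROPY AS THE ENERGY OF A DRIFT}
\label{sec:main}

\begin{thm}
\label{th:main}
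Let $N_1,\ldots,N_m>0$, and let $\omega$ be a state on $\cM_T$ with $\bD(\omega)<\infty$. Then there is a unique $u\in\mathcal H_\omega$ such that $\ell(X)=\langle u,X\rangle_\omega$ for all simple processes $X$, and
\begin{equation}
\label{main}
\bD(\omega\|\rho_0\ox\sigma)=\|u\|_\omega^2=\sup_{X\ \mathrm{simple}}\big(2\Re\,\ell(X)-\|X\|_\omega^2\big).
\end{equation}
\end{thm}

The proof uses two lemmas about a single time step. For an $m$-tuple $X$ of bounded operators on a Hilbert space, define on the tensor product of this space with $\fG$
$$
Y(X):=\sum_j(X_j\ox a_j+X_j^\dagger\ox a_j^\dagger),\qquad
\nu:=I+\sum_ja_j^\dagger a_j,\qquad Y_M(X):=P_MY(X)P_M,
$$
where $P_M$ is the spectral projection of $\nu$ for $[1,M]$. For $\chi=\rho\ox g$, put
\begin{equation}
\label{QM}
Q^M_\rho(X):=\frac12\int_0^1\Tr\big(\chi^sY_M(X)\chi^{1-s}Y_M(X)\big)\rd s .
\end{equation}
Since $g^sa_j=\re^{\beta_js}a_jg^s$, this is (\ref{Qtr}) with the $j$th term multiplied by $g(a_j^\dagger a_jP_M)/N_j$. Hence $Q^M_\rho(X)\uparrow Q_\rho(X)$ as $M\to\infty$.

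\begin{lem}
\label{lem:step}
Let $\rho$ be a density operator on a separable Hilbert space, let $\chi:=\rho\ox g$, and let $\eta$ range over the states with $\bD(\eta\|\chi)<\infty$.

(a) For every $\kappa>0$ there is $c_\kappa$, depending only on $\kappa$ and $N_1,\ldots,N_m$, such that every Hermitian form $S$ with $-\nu\le S\le\nu$ satisfies $|\eta(S)-\chi(S)|\le\kappa+c_\kappa\bD(\eta\|\chi)$.

(b) Let $\|X_j\|\le b$ and $0<h\le1$. There is $c$, depending only on $b$ and $N_1,\ldots,N_m$, such that
\begin{equation}
\label{up}
\sqrt h\,\eta(Y(X))-\bD(\eta\|\chi)\le hQ_\rho(X)+ch^2
\end{equation}
for all $\eta$, and some state $\eta_*$ satisfies
\begin{equation}
\label{low}
\sqrt h\,\eta_*(Y(X))-\bD(\eta_*\|\chi)\ge hQ_\rho(X)-ch^2,\qquad \bD(\eta_*\|\chi)\le ch .
\end{equation}
\end{lem}

\begin{proof}
Write $D:=\bD(\eta\|\chi)$ and $P:=P_M$.

(a) Let $\beta:=\frac12\min_j\beta_j$. Monotonicity and the classical entropy inequality for the distribution of $\nu$ give
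\begin{equation}
\label{tail}
\beta\eta(\nu)\le D+\ln g(\re^{\beta\nu}),\qquad
\beta\eta(\nu P^\perp)\le D+\ln g(\re^{\beta\nu P^\perp}).
\end{equation}
The first logarithm is finite, and the second tends to zero as $M\to\infty$. For any $r>0$, the Cauchy--Schwarz inequality gives $|\eta(S-PSP)|\le r\eta(\nu)+r^{-1}\eta(\nu P^\perp)$, and the same holds for $\chi$. By Pinsker's inequality, $|(\eta-\chi)(PSP)|\le M\sqrt{2D}\le r+M^2D/(2r)$. It remains to choose $r$ small and then $M$ large.

(b) By compressing to the support of $\rho$, we may assume that $\rho$ is injective. The Gibbs variational principle and the Duhamel expansion \cite{OP_1993} show that $G_M(X):=\max_\eta(\sqrt h\,\eta(Y_M(X))-D)$ satisfies
$$
\re^{G_M(X)}=\Tr\,\re^{\ln\chi+\sqrt hY_M}
=\sum_{l\ge0}h^{l/2}\int_{s_0+\ldots+s_l=1}\Tr(\chi^{s_0}Y_M\chi^{s_1}\cdots Y_M\chi^{s_l})\,\rd s,
$$
where the simplex has volume $1/l!$. Each integrand is a sum of $(2m)^l$ products of two traces. The trace involving $\rho$ has modulus at most $b^l$ by H\"older's inequality. The trace involving $g$ is a sum of nonnegative terms in the number basis, so it lies between zero and its value without the projections $P$. By Wick's theorem, that value vanishes for odd $l$ and is at most $(l-1)!!\,(1+\max_jN_j)^{l/2}$ for even $l$, because every nonzero contraction equals $N_j^s(N_j+1)^{1-s}$ for some $s\in[0,1]$. The term with $l=2$ is $hQ^M_\rho(X)$. Therefore,
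$$
G_M(X)=hQ^M_\rho(X)+O(h^2)
$$
uniformly in $M$ and $\rho$. The maximizer $\eta_M$ satisfies $\bD(\eta_M\|\chi)\le G_M(2X)-2G_M(X)=O(h)$. Also, $\pm(Y-Y_M)\le cM^{-1/2}\nu$. In view of (\ref{tail}), letting $M\to\infty$ proves (\ref{up}), and $\eta_*:=\eta_M$ with sufficiently large $M$ satisfies (\ref{low}).
\end{proof}

The second lemma takes the place of the Ito formula for the logarithm of a likelihood ratio. A \emph{Weyl polynomial} of level $n_0$ is a finite sum $Z=\sum_lZ^{(l)}\ox W(f_l)$, where $Z^{(l)}\in\cM_0$ and the $f_l$ are constant on the dyadic intervals of level $n_0$.

\begin{lem}
\label{lem:log}
Let $\rho_0$ be injective, and let $Z$ be a positive invertible Weyl polynomial of level $n_0$ with $\wh\omega(Z)=1$. At a level $n\ge n_0$ with $h\le1$, let $Z_k\in\cM^n_k$ be the average of $Z$ over the thermal state of the field after $t_k$, and put
$$
\psi_k:=\wh\omega_k^{1/2}Z_k\,\wh\omega_k^{1/2},\qquad \Lambda_k:=\ln\psi_k-\ln\wh\omega_k .
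$$
Then there are $X_k\in(\cM^n_k)^m$ and Hermitian forms $S_k$ such that
\begin{equation}
\label{Ito}
\Lambda_{k+1}-\Lambda_k=\sqrt h\,Y(X_k)+hS_k,\qquad \|X_{kj}\|\le c,\qquad \pm S_k\le c\nu .
\end{equation}
Here $a_j$ and $\nu$ refer to the increment over $[t_k,t_{k+1}]$, and $c$ does not depend on $n$ or $k$.
\end{lem}

\begin{proof}
Constants denoted by $c$ may change from line to line but do not depend on $n$ or $k$. We have $c^{-1}\le Z_k\le c$ and
$$
J:=Z_{k+1}-Z_k=\sum_lZ^{(l)}_k\ox\big(\re^{i\sqrt hp_{lk}}-\re^{-hq_{lk}}\big).
$$
Here $\|Z^{(l)}_k\|\le\|Z^{(l)}\|$, the $q_{lk}\in[0,c]$ are scalars, and the $p_{lk}$ are self-adjoint linear combinations of the $a_j,a_j^\dagger$ with $p_{lk}^2\le c\nu$. The scalar estimates
$$
|\re^{i\sqrt hp}-\re^{-hq}|\le\sqrt h|p|+hq,\qquad
|\re^{i\sqrt hp}-\re^{-hq}-i\sqrt hp|\le h(p^2/2+q)
$$
imply, after taking the Hermitian part of the linear term, that
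\begin{equation}
\label{J}
J^2\le ch\nu,\qquad \pm\big(J-\sqrt h\,Y(F)\big)\le ch\nu
\end{equation}
for some $F\in(\cM^n_k)^m$ with $\|F_j\|\le c$.

Put $\chi:=\psi_k\ox g$, $\xi:=\wh\omega_{k+1}^{1/2}$ and $\delta:=\psi_{k+1}-\chi=\xi J\xi$. Then $\Lambda_{k+1}-\Lambda_k=\ln(\chi+\delta)-\ln\chi$. Let $\mathcal D$ be the linear span of products of eigenvectors of $\psi_k$ with number vectors. It is a form core for $\nu$. For a bounded operator $B$, define a form on $\mathcal D$ by
$$
\mathcal T(B):=\int_0^\infty(\chi+r)^{-1}B(\chi+r)^{-1}\rd r .
$$
The map $\mathcal T$ preserves order. Since $\xi\nu\xi\le c\chi\nu$ and $\mathcal T(\chi\nu)=\nu$, we have $\mathcal T(\xi\nu\xi)\le c\nu$. By the resolvent identity,
$$
\ln(\chi+\delta)-\ln\chi=\mathcal T(\delta)-\int_0^\infty(\chi+r)^{-1}\delta(\psi_{k+1}+r)^{-1}\delta(\chi+r)^{-1}\rd r
$$
on $\mathcal D$. Now $\xi(\psi_{k+1}+r)^{-1}\xi\le c$, so (\ref{J}) gives $0\le\delta(\psi_{k+1}+r)^{-1}\delta\le ch\,\xi\nu\xi$. The last integral thus lies between $0$ and $ch\nu$. The second bound in (\ref{J}) gives
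$$
\pm\big(\mathcal T(\delta)-\sqrt h\,\mathcal T(\xi Y(F)\xi)\big)\le ch\nu .
$$

It remains to identify the linear term. Since $\wh\omega_k\le c\psi_k$, we can write $\wh\omega_k^{1/2}=\psi_k^{1/2}E$ with $\|E\|\le c$. Then $\xi Y(F)\xi=\chi^{1/2}Y(EFE^\dagger)\chi^{1/2}$. In the eigenbasis of $\chi$, with eigenvalues $\chi_p$, the map $B\mapsto\mathcal T(\chi^{1/2}B\chi^{1/2})$ multiplies the $(p,q)$ entry by $x/\sinh x$, where $x=\frac12\ln(\chi_p/\chi_q)$. This function is the Fourier transform of the probability density
\begin{equation}
\label{varpi}
\varpi(s):=\frac{\pi}{2(1+\cosh\pi s)},\qquad s\in\mathbb R .
\end{equation}
Hence $\mathcal T(\xi Y(F)\xi)=Y(X_k)$, where
$$
X_{kj}:=\int_{\mathbb R}\varpi(s)\,\re^{i\beta_js/2}\,\psi_k^{is/2}EF_jE^\dagger\psi_k^{-is/2}\,\rd s .
$$
These operators have norm at most $c$, which proves (\ref{Ito}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
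Let $\mathcal E$ denote the supremum in (\ref{main}). It is the squared norm of the linear functional $\ell$. By the Riesz theorem, it suffices to prove that $\mathcal E=\bD(\omega)$.

\emph{Step 1: $\mathcal E\le\bD(\omega)$.} Let $X$ be simple. At every sufficiently high level $n$, apply (\ref{up}) with $\rho=\omega_k$ and $\eta=\omega_{k+1}$, and sum over $k$ using (\ref{Dk}):
$$
2\Re\,\ell(X)\le\bD(\omega)+h\sum_{k<2^n}Q_{\omega_k}(X(t_k))+cTh .
$$
For each $t$, the algebras $\cM^n_{\lfloor t/h\rfloor}$ increase with $n$ and generate $\cM_t$. By dominated convergence, the middle term tends to $\|X\|_\omega^2$.

\emph{Step 2: a lower bound for $\mathcal E$.} We may replace $\fH_0$ by the support of $\rho_0$, since extending operators by zero changes neither $\ell$ nor (\ref{Qtr}). Take $Z$ as in Lemma~\ref{lem:log} and put $\Delta_k:=\Lambda_{k+1}-\Lambda_k$. We claim that every state $\eta$ on $\cM^n_{k+1}$ satisfies
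\begin{equation}
\label{Lieb}
\eta(\Delta_k)\le\bD(\eta\|\eta'\ox g)\le\bD(\eta\|\omega_k\ox g),
\end{equation}
where $\eta'$ is its restriction to $\cM^n_k$. The second inequality follows from (\ref{chain}). For the first one, we can assume that its right-hand side is finite. Suppose also that $\bD(\eta'\|\psi_k)<\infty$. Since $\psi_k$ is the marginal of $\psi_{k+1}$, the relations (\ref{pert}), (\ref{chain}) and monotonicity give
$$
\eta(\Delta_k)=\bD(\eta\|\eta'\ox g)+\bD(\eta'\|\psi_k)-\bD(\eta\|\psi_{k+1})\le\bD(\eta\|\eta'\ox g).
$$
In general, first apply the channel $\tau\mapsto P\tau P+\tau(P^\perp)\psi_k$ to the first tensor factor, where $P$ is a finite-rank spectral projection of $\psi_k$. This makes $\bD(\eta'\|\psi_k)$ finite and does not increase $\bD(\eta\|\eta'\ox g)$. Since $\Delta_k$ is bounded, letting $P\uparrow I$ proves (\ref{Lieb}).

Let $\eta_*$ be the state in (\ref{low}) for $\rho=\omega_k$ and $X=X_k$. Substituting (\ref{Ito}) into (\ref{Lieb}) yields $\eta_*(S_k)\le-Q_{\omega_k}(X_k)+ch$. Lemma~\ref{lem:step}(a), applied to both $\eta_*$ and $\omega_{k+1}$, transfers this estimate to the actual state:
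$$
\omega_{k+1}(S_k)\le-Q_{\omega_k}(X_k)+c\kappa+c'_\kappa(h+D_k),
$$
with $c'_\kappa$ independent of $n$ and $k$. Let $X$ be the simple process with the values $X_k$. Enlarging the algebra does not increase $Q$, so $h\sum_kQ_{\omega_k}(X_k)\ge\|X\|_\omega^2$. Also, $\omega(\Lambda_0)=-\bD(\rho_0\|\psi_0)\le0$. Summation of (\ref{Ito}) therefore gives
$$
\omega(\Lambda_{2^n})\le\mathcal E+cT\kappa+c'_\kappa h\big(T+\bD(\omega)\big).
$$
The operator $\Lambda_{2^n}$ does not depend on $n\ge n_0$, because passing to a higher level tensors $\psi_{2^n}$ and $\wh\omega_{2^n}$ with the same thermal state. Let $n\to\infty$ and then $\kappa\to0$. Denoting by $\varrho$ and $\chi$ the restrictions of $\omega$ and $\wh\omega$ to $\cM^{n_0}_{2^{n_0}}$, and removing the normalization of $Z$, we obtain
\begin{equation}
\label{test}
\varrho(\ln\psi-\ln\chi)-\ln\Tr\psi\le\mathcal E,\qquad \psi=\chi^{1/2}Z\chi^{1/2}.
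\end{equation}

\emph{Step 3: $\bD(\omega)\le\mathcal E$.} We first extend (\ref{test}) to every $Z\in\cM^{n_0}_{2^{n_0}}$ with $c^{-1}\le Z\le c$. By Kaplansky's theorem, $Z$ is a strong limit of Weyl polynomials with the same bounds. The corresponding operators $\psi^{(i)}$ converge to $\psi$ in trace norm. Hence $\ln(\psi^{(i)}+r)\to\ln(\psi+r)$ in norm for each $r>0$. On the span of the eigenvectors of $\chi$, we have $0\le\ln(\psi^{(i)}+r)-\ln\psi^{(i)}\le cr\chi^{-1}$, and likewise for $\psi$. The uniformly bounded operators $\ln\psi^{(i)}-\ln\chi$ thus converge weakly to $\ln\psi-\ln\chi$, and (\ref{test}) passes to the limit.

In particular, (\ref{test}) applies to $\psi=P\varrho P+rP\chi+P^\perp\chi$, where $r>0$ and $P$ is a finite-rank spectral projection of $\chi$. Operator monotonicity of the logarithm gives
$$
\varrho(\ln\psi-\ln\chi)\ge\Tr\big(P\varrho P(\ln(P\varrho P)-\ln\chi)\big).
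$$
Letting $r\to0$ and $P\uparrow I$, we obtain $\bD(\varrho\|\chi)\le\mathcal E$ by lower semicontinuity. As $n_0\to\infty$, the left-hand side tends to $\bD(\omega)$.
\end{proof}

Theorem~\ref{th:main} does not involve the system dynamics, and it covers oscillators as well as finite-level systems. It turns the thermal version of the uncertainty class of \cite{VPJ_2018},
\begin{equation}
\label{class}
\mathfrak R_{T,\epsilon}:=\{\omega:\ \bD(\omega\|\wh\rho\ox\sigma)\le\epsilon T\},
\end{equation}
into the energy constraint $\bD(\rho_0\|\wh\rho)+\|u\|_\omega^2\le\epsilon T$ on states of finite relative entropy. All the entropy is accounted for by first-order correlations of the increments $\rd A$ with their past. In particular, a state with $\bD(\omega)<\infty$ and zero drift equals $\rho_0\ox\sigma$.

\section{A DISSIPATION INEQUALITY FOR FINITE-LEVEL SYSTEMS}
\label{sec:diss}

From now on, $\fH_0=\mathbb C^d$. The system has a Hamiltonian $H$ and coupling operators $L_1,\ldots,L_m$. Its unitary evolution $U(t)\in\cM_t$, with $U(0)=I$, is governed by the QSDE
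$$
\rd U=\Big(\sum_j(L_j\rd A_j^\dagger-L_j^\dagger\rd A_j)+K\rd t\Big)U,\qquad
K:=-iH-\frac12\sum_j\big((N_j+1)L_j^\dagger L_j+N_jL_jL_j^\dagger\big).
$$
Put $\alpha_t(V):=U(t)^\dagger VU(t)$ and
$$
\cL V:=K^\dagger V+VK+\sum_j\big((N_j+1)L_j^\dagger VL_j+N_jL_jVL_j^\dagger\big),\qquad \partial_jV:=[L_j^\dagger,V].
$$
For a Hermitian matrix $V$, the quantum Ito formula gives
\begin{equation}
\label{mart}
\mathsf M_t(V):=\alpha_t(V)-V-\int_0^t\alpha_s(\cL V)\rd s
=\sum_j\int_0^t\big(\alpha_s(\partial_jV)\rd A_j+\alpha_s(\partial_jV)^\dagger\rd A_j^\dagger\big).
\end{equation}
In a state $\rho\ox\sigma$, an integral $\sum_j\int(X_j\rd A_j+X_j^\dagger\rd A_j^\dagger)$ has zero mean. By the Ito isometry, its mean square is the expectation of $\sum_j\int((N_j+1)X_jX_j^\dagger+N_jX_j^\dagger X_j)\rd s$.

A Hermitian matrix $C$ specifies the cost $\varphi(T):=\int_0^T\alpha_t(C)\rd t$. The actual system state at time $t$ is $\rho_t:=\omega\circ\alpha_t$. In general, it obeys no closed master equation.

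\begin{thm}
\label{th:diss}
For a finite-level system driven by thermal fields, a Hermitian matrix $V$, and numbers $\theta\ge0$ and $\lambda\in\mathbb R$, the following statements are equivalent.

(i) For every $T>0$ and every state $\omega$ on $\cM_T$,
\begin{equation}
\label{diss}
\theta\,\omega(\varphi(T))+\rho_T(V)-\rho_0(V)\le\lambda T+\bD(\omega).
\end{equation}

(ii) For every density matrix $\rho$ of order $d$,
\begin{equation}
\label{HJ}
\rho(\theta C+\cL V)+Q_\rho(\partial V)\le\lambda .
\end{equation}
\end{thm}

The necessity of (\ref{HJ}) depends on realising a prescribed drift over a short time.

\begin{lem}
\label{lem:short}
Let $\rho$ be a nonsingular density matrix and $X\in\cM_0^m$. There are states $\eta_h$ on $\cM_h$, with restriction $\rho$ to $\cM_0$, such that, as $h\to0$,
\begin{gather*}
\bD(\eta_h)=hQ_\rho(X)+o(h),\qquad \eta_h(\varphi(h))=h\rho(C)+o(h),\\
\eta_h(\alpha_h(V)-V)=h\big(\rho(\cL V)+2\Re\,Q_\rho(X,\partial V)\big)+o(h)
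\end{gather*}
for all Hermitian $V$.
\end{lem}

\begin{proof}
Fix $M$, and put $\chi:=\rho\ox g$ and $\delta:=\int_0^1\chi^sY_M(X)\chi^{1-s}\rd s$. Then $\delta=P_M\delta P_M$, its partial trace over $\fG$ vanishes, and $\pm\delta\le c_M\chi$. For small $h$, let $\eta_h$ be the product of $\chi+\sqrt h\,\delta$, on the system and the modes $A_j(h)/\sqrt h$, with the thermal state of the other modes. The finite-dimensional Taylor formula and (\ref{QM}) give
$$
\bD(\eta_h)=\tfrac h2\Tr(\delta Y_M(X))+o(h)=hQ^M_\rho(X)+o(h).
$$
By the Ito isometry, $\mathsf M_h(V)-\sqrt h\,Y(\partial V)$ has mean square $o(h)$ in the state $\rho\ox\sigma$. Since $\pm(\eta_h-\rho\ox\sigma)\le c_M\sqrt h\,\rho\ox\sigma$, it follows that
$$
\eta_h(\mathsf M_h(V))=h\Tr(\delta Y(\partial V))+o(h)=2h\Re\,Q^M_\rho(X,\partial V)+o(h).
$$
Also, $\eta_h(\alpha_s(B))\to\rho(B)$ uniformly in $s\le h$ for every matrix $B$. The claim follows by letting $M=M(h)$ tend to infinity sufficiently slowly.
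\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:diss}]
Assume (i). Apply it to the states of Lemma~\ref{lem:short} with $X=\partial V$, divide by $h$ and let $h\to0$. This gives (\ref{HJ}) for nonsingular $\rho$. It extends to all $\rho$ because (\ref{Qtr}) is continuous in $\rho$.

For the converse, it suffices in view of (\ref{mart}) to show that, whenever $\bD(\omega)<\infty$,
\begin{equation}
\label{proj}
\omega(\mathsf M_T(V))\le\bD(\omega)+\int_0^TQ_{\rho_t}(\partial V)\rd t .
\end{equation}
We first prove this with $\omega$ replaced by a state $\omega'\le c\,\wh\omega$, whose system states are denoted by $\rho'_t$. The process $X(t):=\alpha_t(\partial V)$ is bounded, adapted and strongly continuous together with its adjoint. By Kaplansky's theorem, there are simple processes $X^{(i)}$ such that the differences $\Delta:=X^{(i)}-X$ satisfy
$$
\sum_j\int_0^T\wh\omega(\Delta_j^\dagger\Delta_j+\Delta_j\Delta_j^\dagger)\rd t\to0 .
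$$
By the Ito isometry and the domination $\omega'\le c\,\wh\omega$, the quantities $2\Re\,\ell(X^{(i)})$, computed for $\omega'$, tend to $\omega'(\mathsf M_T(V))$. Since $\alpha_t$ embeds $\cM_0$ into $\cM_t$, we have $Q_{\omega'|\cM_t}(X(t))\le Q_{\rho'_t}(\partial V)$. Together with (\ref{Qup}), this gives $\limsup_i\|X^{(i)}\|^2_{\omega'}\le\int_0^TQ_{\rho'_t}(\partial V)\rd t$. Theorem~\ref{th:main} now yields (\ref{proj}) for $\omega'$.

To approximate $\omega$ by such states, restrict it to level $n$, obtaining $\varrho:=\omega_{2^n}$. Take a finite-rank spectral projection $P$ of $\chi:=\wh\omega_{2^n}$ within its support. Let $\omega'$ be the product of
$$
P\varrho P+\frac{\varrho(P^\perp)}{\chi(P^\perp)}P^\perp\chi
$$
with the thermal state of the other modes. Then $\omega'$ is dominated by a multiple of $\wh\omega$. The map $\omega\mapsto\omega'$ is a channel which fixes $\wh\omega$, so $\bD(\omega')\le\bD(\omega'\|\wh\omega)\le\bD(\omega)$. As $P$ increases to the support of $\chi$ and then $n\to\infty$, martingale convergence gives $\omega'\to\omega$ pointwise on $\cM_T$. The operator $\mathsf M_T(V)$ is bounded and $Q_\rho$ is continuous in $\rho$, so (\ref{proj}) follows.
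\end{proof}

The left-hand side of (\ref{HJ}) is concave in $\rho$ and convex in $V$. By the minimax theorem, the infimum of those $\lambda$ for which a storage observable $V$ exists is
\begin{equation}
\label{lambda}
\lambda(\theta):=\max_\rho\big(\theta\rho(C)-\cI(\rho)\big),\qquad
\cI(\rho):=\sup_{V=V^\dagger}\big(-\rho(\cL V)-Q_\rho(\partial V)\big).
\end{equation}
The function $\cI$ takes values in $[0,+\infty]$, is convex and lower semicontinuous, and vanishes at the invariant states of the nominal system. It plays the role of the Donsker--Varadhan functional \cite{DV_1975}. For $\epsilon>0$, an invariant state is strictly feasible in the following convex program, so Lagrange duality gives
\begin{equation}
\label{Gamma}
\Gamma(\epsilon):=\max\{\rho(C):\ \cI(\rho)\le\epsilon\}=\inf_{\theta>0}\frac{\epsilon+\lambda(\theta)}{\theta}.
\end{equation}
Dividing (\ref{diss}) by $\theta T$, we obtain for the class (\ref{class}) the bound
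\begin{equation}
\label{ball}
\limsup_{T\to\infty}\frac1T\sup_{\omega\in\mathfrak R_{T,\epsilon}}\omega(\varphi(T))\le\Gamma(\epsilon).
\end{equation}
Its right-hand side involves only matrices of order $d$. No exponential moment of the field history has to be evaluated.

For example, consider a two-level atom with $m=1$, $L_1=\sqrt\gamma\,|0\rangle\langle1|$, $C=|1\rangle\langle1|$ and $H$ proportional to $C$. Phase symmetry and convexity reduce (\ref{lambda}) and (\ref{Gamma}) to diagonal $\rho$ and $V=vC$. Put $p:=\rho(C)$, $x:=(N_1+1)p$ and $y:=N_1(1-p)$. Then $\rho(\cL V)=\gamma v(y-x)$ and $Q_\rho(\partial V)=\gamma v^2(x-y)/\ln(x/y)$. Hence $\Gamma(\epsilon)$ is the largest $p$ for which $\frac\gamma4(x-y)\ln(x/y)\le\epsilon$.

\section{THE EXACT WORST-CASE COST FOR ENVIRONMENTS WITH FEEDBACK}
\label{sec:exact}

We do not claim equality in (\ref{ball}). In the class (\ref{class}), the whole input is prepared in advance, and quantum correlations with the field cannot be copied for later use. An unmodelled part of the environment may, however, receive the outgoing field and act on the system again, as an unmodelled feedback loop does in classical robust control. For such environments the bound is exact.

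Let $\fF_h$ be the Fock space of the $2m$ underlying fields over $[0,h]$. An \emph{environment with feedback} consists of a period $h>0$, a separable memory space $\fK$, an initial density operator on $\fH_0\ox\fF_h\ox\fK$, and channels $\Phi_0,\Phi_1,\ldots$ on $\fF_h\ox\fK$. In round $k$, the channel $\Phi_k$ prepares the incoming field segment, and then $U(h)$ is applied. The environment thus has access to the preceding outgoing segment, including the modes which purify the thermal noise, but it never acts directly on the system.

Let $\eta_k$ be the restriction to $\cM_h$ of the state just after $\Phi_k$. The cost of round $k$ is $\eta_k(\varphi(h))$. The quantity $\bD(\eta_k)$ measures how far the incoming segment is from being thermal and independent of the system. Let $\mathfrak E_\epsilon$ be the class of environments, with any period, for which
$$
\limsup_{n\to\infty}\frac1{nh}\sum_{k<n}\bD(\eta_k)\le\epsilon .
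$$
A state $\omega$ on $\cM_{nh}$, prepared in advance, corresponds to channels which merely swap segments in and out of the memory. In that case $\sum_{k<n}\bD(\eta_k)\le\bD(\omega)$ by (\ref{chain}) and monotonicity.

\begin{thm}
\label{th:exact}
Suppose the finite-level nominal system has a unique invariant state $\rho_*$, and $\rho_*$ is nonsingular. Then, for every $\epsilon>0$,
$$
\sup_{\mathfrak E_\epsilon}\ \limsup_{n\to\infty}\frac1{nh}\sum_{k<n}\eta_k(\varphi(h))=\Gamma(\epsilon).
$$
The supremum is approached by environments which apply the same unitary operator between all consecutive rounds.
\end{thm}

\begin{proof}
Apply (\ref{diss}) in each round. The channels $\Phi_k$ do not change the reduced state of the system, so the storage terms telescope. In view of (\ref{Gamma}), this proves the upper bound.

For the lower bound, let $\rho$ be nonsingular with $\cI(\rho)<\infty$. The concave quadratic function of $V$ in (\ref{lambda}) is bounded above, so it attains its maximum at some $V_*$. With $X:=\partial V_*$, the optimality condition gives
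$$
\rho(\cL V)+2\Re\,Q_\rho(X,\partial V)=0\quad\text{for all Hermitian }V,\qquad Q_\rho(X)=\cI(\rho).
$$
The state $\eta_h$ of Lemma~\ref{lem:short} therefore takes the system from $\rho$ to $\rho+he_h$, where $e_h$ is traceless and tends to zero.

We next remove this error. The dual generator $\cL^*$ is invertible on traceless Hermitian matrices, since otherwise a small perturbation of $\rho_*$ would be another invariant state. Hence there are traceless Hermitian $y_h\to0$ with $\re^{h\cL^*}y_h-y_h=-he_h$. Put
$$
p:=h+\|y_h\|^{1/2},\qquad \tau:=\rho_*+\frac{1-p}{p}\,y_h,\qquad \eta:=(1-p)\eta_h+p\,\tau\ox\sigma .
$$
For small $h$, the matrix $\tau$ is a density matrix. Under $\eta$, the initial and final system states are both equal to $\overline\rho:=(1-p)\rho+p\tau$. Joint convexity and Lemma~\ref{lem:short} give
\begin{equation}
\label{per}
\bD(\eta)\le h\cI(\rho)+o(h),\qquad \eta(\varphi(h))=h\rho(C)+o(h).
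\end{equation}

Represent $\eta$ by a unit vector $\zeta\in\fH_0\ox\fF_h\ox\fK$. The vectors $\zeta$ and $U(h)\zeta$ both purify $\overline\rho$. By their Schmidt decompositions, there is a unitary operator $\Theta$ on $\fF_h\ox\fK$ such that
\begin{equation}
\label{Theta}
\Theta U(h)\zeta=\zeta .
\end{equation}
The environment which starts from $\zeta$ and applies $\Theta$ between the rounds has $\eta_k=\eta$ for all $k$. By (\ref{per}), it belongs to $\mathfrak E_\epsilon$ if $\cI(\rho)<\epsilon$ and $h$ is small, and its average cost tends to $\rho(C)$. Finally, mixing a maximizer in (\ref{Gamma}) with a small amount of $\rho_*$ gives a nonsingular $\rho$ with $\cI(\rho)<\epsilon$ and $\rho(C)$ arbitrarily close to $\Gamma(\epsilon)$.
\end{proof}

\section{ROBUSTNESS AND THE TIME-ORDERED CRITERION}
\label{sec:James}

We extend the criterion of \cite{J_2004,J_2005} to a complex risk parameter $z$ by setting
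$$
\dot R_z(t)=\frac z2\,\alpha_t(C)R_z(t),\qquad R_z(0)=I,\qquad
E_z(t):=(\wh\rho\ox\sigma)\big(R_z(t)^\dagger R_z(t)\big).
$$
The operator $R_z$ is unitary for imaginary $z$, and the spectrum of $R_z(t)^\dagger R_z(t)$ lies between $\re^{\pm t|\Re z|\|C\|}$. The product $UR_z$ solves the QSDE for $U$ with $K$ replaced by $K+zC/2$. Hence
\begin{equation}
\label{FK}
(\rho\ox\sigma)\big(R_z(t)^\dagger\alpha_t(B)R_z(t)\big)=\rho(\re^{t\cL_z}B),\qquad
\cL_zB:=\cL B+\tfrac12(\overline zCB+zBC).
\end{equation}
The semigroup $\re^{t\cL_z}$ is completely positive. For any nonsingular $\wh\rho$, the growth rate $\mu(z):=\lim_{t\to\infty}\frac1t\ln E_z(t)$ therefore exists and equals the largest real part of the eigenvalues of $\cL_z$.

\begin{thm}
\label{th:James}
Under the assumptions of Theorem~\ref{th:exact}, for every $\theta>0$,
$$
\lambda(\theta)\le\overline\mu(\theta):=\int_{\mathbb R}\varpi(s)\,\mu\big(\theta(1+is)\big)\rd s,
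$$
where $\varpi$ is given by (\ref{varpi}). Consequently, the worst-case average costs over both $\mathfrak R_{T,\epsilon}$, as $T\to\infty$, and $\mathfrak E_\epsilon$ are at most $(\epsilon+\overline\mu(\theta))/\theta$.
\end{thm}

\begin{proof}
Let $\rho$ be nonsingular with $\cI(\rho)<\infty$, and take $\eta$ and $\overline\rho$ from the proof of Theorem~\ref{th:exact}. By construction, $\eta$ is the product of an injective density operator on $\fH_0\ox\fG$, also denoted by $\eta$, with the thermal state of the other modes. This density operator commutes with $P_M$ and coincides with $\chi:=\overline\rho\ox g$ on the range of $P_M^\perp$.

Choose $\fK=\mathbb C^d$ and identify $\fH_0\ox\fK$ with the Hilbert--Schmidt space $\mathrm{HS}(\fH_0)$. Likewise,
$$
\fH_0\ox\fF_h\ox\fK\cong\mathrm{HS}(\fH_0\ox\fG)\ox\fF',
$$
where $\fF'$ carries the other modes and the Fock vacuum is $g^{1/2}\ox\Omega$. Right multiplications on the first factor commute with $\cM_h$. Take $\zeta:=\eta^{1/2}\ox\Omega$ and the corresponding $\Theta$ in (\ref{Theta}). For $x\in\mathrm{HS}(\fH_0)$, define
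$$
\mathcal J_zx:=\big((x\ox g^{1/2})\,\chi^{(z-1)/2}\eta^{(1-z)/2}\big)\ox\Omega,\qquad
\mathcal K_z:=\mathcal J_0^\dagger\,\Theta\,U(h)R_{\theta z}(h)\,\mathcal J_z .
$$
The factor $\chi^{(z-1)/2}\eta^{(1-z)/2}$ is the identity outside a finite-dimensional subspace. Thus $\mathcal K_z$ is entire and bounded on the strip $0\le\Re z\le1$. Put $x_0:=\overline\rho^{1/2}$ and $f_n(z):=\langle x_0,\mathcal K_z^nx_0\rangle$.

If $\Re z=0$, then $\mathcal J_z$ is an isometry, because the marginal of $\eta$ is $\overline\rho$. Hence $\mathcal K_z$ is a contraction and $|f_n(z)|\le1$.

If $\Re z=1$, then $\chi^{(z-1)/2}\eta^{(1-z)/2}$ is unitary, so $\mathcal J_zx$ induces the functional $xx^\dagger\ox\sigma$ on $\cM_h$. The contraction $\mathcal J_0^\dagger\Theta$ intertwines left multiplications by system matrices. For $B\ge0$, the relation (\ref{FK}) therefore gives
$$
\langle\mathcal K_zx,B\,\mathcal K_zx\rangle\le\langle x,(\re^{h\cL_{\theta z}}B)\,x\rangle .
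$$
By iteration, $|f_n(z)|^2\le\overline\rho(\re^{nh\cL_{\theta z}}I)$.

At $z=0$, the contraction $\mathcal K_0$ fixes $x_0$ by (\ref{Theta}), and hence so does its adjoint. It follows that $f_n(0)=1$ and
$$
f_n'(0)=n\,\frac{\rd}{\rd z}\big\langle\zeta,\,R_{\theta z}(h)\big(\chi^{z/2}\eta^{(1-z)/2}\ox\Omega\big)\big\rangle\Big|_{z=0}
=\frac n2\big(\theta\,\eta(\varphi(h))-\bD(\eta)\big).
$$

Hirschman's inequality \cite{H_1952,SBT_2017} states that if $f$ is holomorphic and bounded on the closed strip, with $|f|\le1$ on the imaginary axis, then
$$
\ln|f(r)|\le\int_{\mathbb R}\frac{\sin\pi r}{2(\cosh\pi s+\cos\pi r)}\ln|f(1+is)|\,\rd s,\qquad 0<r<1 .
$$
Apply it to $f_n$, insert the bound for $\Re z=1$, divide by $r$ and let $r\to0$. This yields
$$
\theta\,\eta(\varphi(h))-\bD(\eta)\le\frac1n\int_{\mathbb R}\varpi(s)\ln\overline\rho\big(\re^{nh\cL_{\theta(1+is)}}I\big)\rd s .
$$
By dominated convergence, the right-hand side tends to $h\overline\mu(\theta)$ as $n\to\infty$. Letting $h\to0$ and using (\ref{per}), we obtain $\theta\rho(C)-\cI(\rho)\le\overline\mu(\theta)$. Mixing with $\rho_*$ extends this to all $\rho$, which proves that $\lambda(\theta)\le\overline\mu(\theta)$. The last assertion follows from (\ref{Gamma}), (\ref{ball}) and Theorem~\ref{th:exact}.
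\end{proof}

The imaginary part of the risk parameter has a simple meaning. The number $\mu(\theta(1+is))$ is the usual time-ordered growth rate, at the real parameter $\theta$, of the system with the Hamiltonian $H-s\theta C/2$. If the operators $\alpha_t(C)$ commute for all $t$, this rate does not depend on $s$, and the classical bound is recovered. In general, the averaging cannot be omitted.

\begin{thm}
\label{th:fail}
For every $d\ge3$, there are a $d$-level system satisfying the assumptions of Theorem~\ref{th:exact} and a cost matrix $C\ge0$ such that, at $\theta=2$,
$$
\rho_*(C)>\frac{4d}{\pi^2}\,\frac{\mu(\theta)}{\theta}>0 .
$$
Thus, for small $\epsilon$, the quantity $(\epsilon+\mu(\theta))/\theta$ does not bound even the nominal average cost.
\end{thm}

\begin{proof}
Let $G$ be the strictly upper triangular matrix of order $d$ whose entries above the diagonal are all equal to one. Put $H:=i(G-G^\dagger)$ and $C:=I+G+G^\dagger$, which is the matrix of ones. Then $-iH+C=I+2G$. In the absence of coupling, the only eigenvalue of $\cL_2$ is therefore $2$.

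The unit vector $v_0$ with the entries $d^{-1/2}\re^{i\pi l/d}$, $0\le l<d$, is an eigenvector of the skew-circulant matrix $H$, and
$$
\langle v_0,Cv_0\rangle=\frac1{d\sin^2(\pi/(2d))}>\frac{4d}{\pi^2}.
$$
Complete it to an orthonormal eigenbasis $v_0,\ldots,v_{d-1}$ of $H$, and take $L_j:=\sqrt\gamma\,|v_0\rangle\langle v_j|$ and $N_j:=N$ for $1\le j<d$. In this basis, the off-diagonal entries of the nominal state decay, and the diagonal entries follow an irreducible Markov chain. The invariant state is unique and nonsingular, with the population ratios $p_j/p_0=N/(N+1)$ for every $\gamma>0$. Choose $N$ so small that $\rho_*(C)>4d/\pi^2$. By continuity of eigenvalues, $\mu(2)\to2$ as $\gamma\to0$, so any sufficiently small $\gamma$ gives the claim.
\end{proof}

\section{CONCLUSION}
\label{sec:conc}

For bosonic white noise at nonzero temperature, a finite relative entropy with respect to the thermal state equals the Kubo--Mori energy of an adapted drift. For finite-level systems, this leads to a necessary and sufficient condition for dissipativity and to a convex program which bounds the worst-case cost. When the invariant state is unique and nonsingular, the program is exact for environments with feedback, and its value is bounded in terms of the time-ordered criterion averaged over complex risk parameters. The long-run worst case without feedback has only been bounded here. The extension of Theorems~\ref{th:diss}--\ref{th:James} to unbounded couplings and the synthesis of controllers from (\ref{HJ}) are not addressed.

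\begin{thebibliography}{99}

\bibitem{A_1977}
H.Araki, Relative entropy for states of von Neumann algebras II, \emph{Publ. RIMS Kyoto Univ.}, vol. 13, 1977, pp. 173--192.

\bibitem{CM_2017}
E.A.Carlen, and J.Maas, Gradient flow and entropy inequalities for quantum Markov semigroups with detailed balance, \emph{J. Funct. Anal.}, vol. 273, 2017, pp. 1810--1869.

\bibitem{DV_1975}
M.D.Donsker, and S.R.S.Varadhan, On a variational formula for the principal eigenvalue for operators with maximum principle, \emph{Proc. Nat. Acad. Sci. USA}, vol. 72, 1975, pp. 780--783.

\bibitem{DJP_2000}
P.Dupuis, M.R.James, and I.R.Petersen, Robust properties of risk-sensitive control, \emph{Math. Control Signals Syst.}, vol. 13, 2000, pp. 318--332.

\bibitem{F_1986}
H.F\"ollmer, Time reversal on Wiener space, \emph{Lecture Notes in Math.}, vol. 1158, Springer, 1986, pp. 119--129.

\bibitem{H_1952}
I.I.Hirschman, A convexity theorem for certain groups of transformations, \emph{J. Analyse Math.}, vol. 2, 1952, pp. 209--218.

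\bibitem{HL_1985}
R.L.Hudson, and J.M.Lindsay, A non-commutative martingale representation theorem for non-Fock quantum Brownian motion, \emph{J. Funct. Anal.}, vol. 61, 1985, pp. 202--221.

\bibitem{HP_1984}
R.L.Hudson, and K.R.Parthasarathy, Quantum Ito's formula and stochastic evolutions, \emph{Commun. Math. Phys.}, vol. 93, 1984, pp. 301--323.

\bibitem{J_2004}
M.R.James, Risk-sensitive optimal control of quantum systems, \emph{Phys. Rev. A}, vol. 69, 2004, 032108.

\bibitem{J_2005}
M.R.James, A quantum Langevin formulation of risk-sensitive optimal control, \emph{J. Opt. B}, vol. 7, 2005, pp. S198--S207.

\bibitem{L_2013}
J.Lehec, Representation formula for the entropy and functional inequalities, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013, pp. 885--899.

\bibitem{L_2011}
C.L\'eonard, Girsanov theory under a finite entropy condition, arXiv:1101.3958, 2011.

\bibitem{OP_1993}
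M.Ohya, and D.Petz, \emph{Quantum Entropy and Its Use}, Springer, Berlin, 1993.

\bibitem{PJD_2000}
I.R.Petersen, M.R.James, and P.Dupuis, Minimax optimal control of stochastic uncertain systems with relative entropy constraints, \emph{IEEE Trans. Automat. Contr.}, vol. 45, 2000, pp. 398--412.

\bibitem{PH_2011}
D.Poulin, and M.B.Hastings, Markov entropy decomposition: a variational dual for quantum belief propagation, \emph{Phys. Rev. Lett.}, vol. 106, 2011, 080403.

\bibitem{PW_1978}
W.Pusz, and S.L.Woronowicz, Form convex functions and the WYDL and other inequalities, \emph{Lett. Math. Phys.}, vol. 2, 1978, pp. 505--512.

\bibitem{R_2026}
L.Rey-Bellet, Quantum robustness via sandwiched R\'enyi divergences, arXiv:2611.12738, 2026.

\bibitem{SBT_2017}
D.Sutter, M.Berta, and M.Tomamichel, Multivariate trace inequalities, \emph{Commun. Math. Phys.}, vol. 352, 2017, pp. 37--58.

\bibitem{VPJ_2018}
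I.G.Vladimirov, I.R.Petersen, and M.R.James, Risk-sensitive performance criteria and robustness of quantum systems with a relative entropy description of state uncertainty, arXiv:1802.00250, 2018.

\bibitem{VPJ_2019}
I.G.Vladimirov, I.R.Petersen, and M.R.James, Lie-algebraic connections between two classes of risk-sensitive performance criteria for linear quantum stochastic systems, arXiv:1903.00710, 2019.

\bibitem{VPJ_2021}
I.G.Vladimirov, I.R.Petersen, and M.R.James, Quadratic-exponential functionals of Gaussian quantum processes, arXiv:2103.09279, 2021.

\bibitem{YB_2009}
N.Yamamoto, and L.Bouten, Quantum risk-sensitive estimation and robustness, \emph{IEEE Trans. Automat. Contr.}, vol. 54, no. 1, 2009, pp. 92--107.

\end{thebibliography}
\end{document}
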